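# Tight Approximation Bounds for Ensemble Selection from Pairwise Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When AI systems are compared by preference, an ensemble can be judged by its winning value $\theta$: the probability that its best member beats the most dangerous outside system. Neoh, Teh, Chooi, Goldberg and Tambe (2026) showed that maximizing $\theta$ over $k$ of $m$ experts has a PTAS, has no EPTAS under Gap-ETH, and has a $(1-1/e)$-approximation by a lottery over committees. We strengthen these results by approximating the *loss* $1-\theta$ within a constant factor. Given $n$ rankings, we find in polynomial time a size-$k$ committee whose loss is at most $25$ times that of the best committee, and a lottery within a factor $13/4+\eta$. For lotteries there is a sharp threshold at $3$. The factor $3+\eta$ is attainable in time $(k/\eta)^{O(k)}\mathrm{poly}(m,n)$, while $3-\eta$ requires time $(mn)^{\Omega(k)}$ under ETH. We also show that the optimal exponent of a $(1-\gamma)$-approximation of $\theta$ is $\Theta(1/\gamma)$ under ETH, and that an EPTAS would imply $\mathrm{FPT}=\mathrm{W}[1]$. On sampled tasks, the algorithms incur an additional error $\varepsilon$ and use $\widetilde O(mk/\varepsilon)$ pairwise comparisons for fixed $\eta$.

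## 1 Introduction

A team that can afford to run only $k$ of $m$ available AI systems must decide which ones to keep. Suppose that outputs are judged by preference and that the user takes the best output on offer. A natural test of the choice is then how often a discarded system would have beaten everything that was kept. Neoh et al. (2026) formalize this test with the $\theta$-winning committees of Elkind et al. (2011). Each task ranks the experts, and $\theta(S)$ is the smallest win rate of the committee $S$ against an outside expert. Write $\theta_k^*$ for the best value at size $k$.

Their main theorem on the approximability of $\theta$ (Theorem 5.3 there) gives a $(1-\gamma)$-approximation in time $m^{O(1/\gamma)}\mathrm{poly}(m,n)$ and excludes an EPTAS under Gap-ETH. Their efficient alternative (Theorem 5.11 there) reaches $(1-1/e)\theta_k^*-\varepsilon$, using either a lottery or a committee of size $O(k\log m/\varepsilon^2)$.

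Both guarantees measure error relative to $\theta$. However, $\theta_k^*$ is always at least $1-4.911/k$, so differences between committees are better seen in the *loss* $1-\theta$. If the best committee is beaten on $0.1\%$ of tasks, a $0.95$-approximation may be beaten fifty times as often.

**Our approach and contributions.** We take the loss as the objective and ask three questions.

- **RQ1.** Can the loss be approximated within a constant factor in polynomial time, without extra seats?
- **RQ2.** What is the best factor attainable without a running time comparable to enumeration?
- **RQ3.** How fast must the exponent of a PTAS for $\theta$ grow?

The table lists the factors we obtain, relative to the loss $1-\theta_k^*$ of the best committee.

| Output | Polynomial time | Time $(k/\eta)^{O(k)}\mathrm{poly}(m,n)$ | Impossible in time $f(k)(mn)^{o(k)}$ under ETH |
|---|---|---|---|
| Lottery over size-$k$ committees | $13/4+\eta$ | $3+\eta$ | $3-\eta$ |
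| One size-$k$ committee | $25$ | $17+\eta$ | $3-\eta$ |

In Section 4, we study lotteries. We solve a linear relaxation in which the loss allowed against a rival shrinks as that rival is fractionally selected. We then keep each expert with the *square* of its fractional value. Squaring frees some seats, and the relaxation ensures that the tasks left unserved have mass proportional to the number of seats freed. Those seats then suffice to serve the remaining tasks.

In Section 5, we turn the same rounding into a single committee. As a by-product, the PTAS exponent drops to $4.72/\gamma$. The exponent of Neoh et al. is about $9.82/\gamma$, and their argument with the best known existence bound gives about $4.91/\gamma$.

In Section 6, we prove the lower bounds. The reduction of Neoh et al. has a gap of order $1/k^2$, so it yields an exponent $\Omega(1/\sqrt\gamma)$ under Gap-ETH. Ours has a gap of order $1/k$ and needs only ETH. It gives the optimal order $\Omega(1/\gamma)$.

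In Section 7, we transfer the algorithms to sampled tasks and pairwise queries.

## 2 Related Work

**Worst-case guarantees for committees.** Every profile has a size-$k$ committee of loss $O(1/k)$. Jiang et al. (2020) proved the bound $16/k$ by recursing on poorly served voters, with a polynomial-time algorithm for $(16+\varepsilon)/k$. Charikar et al. (2025) improved the constant to $9.8217$. The best known constant is $4.9108\ldots$; it rests on the work of Song et al. (2026), and is presented by Charikar et al. (2026) and Colinot and Newman (2026). Cheng et al. (2020) obtained lotteries of loss below $1/k$ by answering a distribution over rivals with samples from that distribution. Haghtalab et al. (2026) obtain guarantees of this worst-case kind from pairwise comparisons.

These results do not compare against the optimum of the given profile, which can be arbitrarily smaller than $1/k$. We use their sampling and recursion ideas to fill the seats that our rounding frees. To our knowledge, no constant-factor approximation of the loss was previously known.

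**Hardness of committee selection.** Aziz et al. (2017) proved that deciding the existence of a locally stable committee is NP-complete. Munagala et al. (2021) showed that it is hard to beat a random committee under the Borda Chamberlin–Courant objective. As in their reduction and that of Neoh et al., our rankings place the sets of a coverage instance above a block of dummy experts. Because every expert is also a rival, we need in addition that the sets have equal size and that a solution is a partition.

**Parameterized hardness of coverage.** Manurangsi (2020) proved a tight exponent $\Omega(k)$ for approximating maximum coverage under Gap-ETH. Guruswami et al. (2024) obtained $k^{1-o(1)}$ under ETH. A coverage gap of order $1/k$ is enough for us, and this permits a linear exponent under ETH. The ingredients are classical: the row-versus-column test for bivariate polynomials (see Polishchuk and Spielman, 1994) and gadgets of complementary sets (Lund and Yannakakis, 1994; Feige, 1998).

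## 3 Preliminaries

Let $C$ be a set of $m$ experts, let $1\le k<m$, and let $\mathcal S_k$ be the family of size-$k$ subsets of $C$. Write $\Delta(C)$ for the probability simplex, $y(A)=\sum_{c\in A}y_c$, and $(z)_+=\max\{z,0\}$. Accuracy parameters are rational.

**Profiles and loss.** Until Section 7, the input is a profile of $n$ strict rankings of $C$. The symbols $\mathbb E_\pi$ and $\Pr_\pi$ refer to a uniformly random ranking from the profile. Let $P_\pi(x)$ consist of $x$ and all experts that $\pi$ ranks above $x$. Define
$$\ell_x(S)=\Pr_\pi[S\cap P_\pi(x)=\varnothing],\qquad L(S)=\max_{x\in C}\ell_x(S),\qquad L^*=\min_{S\in\mathcal S_k}L(S).$$
Then $L(S)=1-\theta(S)$ and $L^*=1-\theta_k^*$. Adding experts never increases $\ell_x$, so smaller committees may be padded.

A committee has loss zero exactly when it contains every top-ranked expert. The case $L^*=0$ is therefore solved directly, and we otherwise assume $L^*\in\{1/n,\dots,1\}$.

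**Lotteries.** A lottery $p$ is an explicitly listed distribution over $\mathcal S_k$. Its loss is $L(p)=\max_x\mathbb E_{S\sim p}\,\ell_x(S)$. As in Neoh et al., the benchmark for a lottery is the best single committee.

**Complexity assumptions.** By the sparsification lemma, ETH implies that for some $\delta_0>0$, 3-SAT with $M$ clauses has no $O(2^{\delta_0M})$-time algorithm (Impagliazzo et al., 2001). Clique, parameterized by the clique size, is W[1]-complete (Downey and Fellows, 1995).

## 4 Lotteries over Committees

### 4.1 A linear relaxation of the loss

For $\alpha>0$, consider the vectors $y\in[0,1]^C$ with $y(C)=k$ and
$$\mathbb E_\pi\big(1-y(P_\pi(x))\big)_+\le\alpha(1-y_x)\qquad\text{for all }x\in C.\tag{$\mathrm{LP}_\alpha$}$$
One auxiliary variable for each pair $(\pi,x)$ makes this a linear program. The indicator of any size-$k$ committee of loss at most $\alpha$ is feasible, since both sides vanish when $x$ is a member.

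Call $y$ *$\xi$-spread* if each coordinate either equals $1$ or is at most $\xi$.

**Lemma 4.1.** One can compute in polynomial time a number $\alpha\in[1/n,L^*]$ and a feasible point of $\mathrm{LP}_\alpha$. For $\xi\in(0,1)$, one can compute such a pair with a $\xi$-spread point in time $(k/\xi)^{O(k)}\mathrm{poly}(m,n)$.

Fix a feasible $y$. Each ranking uses the first unit of $y$ in its own order:
$$q_\pi(c)=\min\{1,y(P_\pi(c))\}-\min\{1,y(P_\pi(c)\setminus\{c\})\}.$$
Thus $q_\pi\in\Delta(C)$ and $q_\pi(c)\le y_c$. Summing over unordered pairs of distinct experts, define
$$d_\pi=\sum_{\{c,c'\}}q_\pi(c)q_\pi(c')=\frac12\Big(1-\sum_c q_\pi(c)^2\Big),$$
and let
$$r=\sum_c y_c(1-y_c)=k-\sum_c y_c^2.$$
The quantity $d_\pi$ measures how fractionally the task is served. The factor $1-y_x$ in the relaxation ties it to $r$.

**Lemma 4.2.** $\mathbb E_\pi d_\pi\le\alpha r$.

### 4.2 Rounding by squaring

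Let $F$ contain each expert $c$ independently with probability $y_c^2$. In expectation this leaves $r$ seats free. Let
$$w_\pi(F)=\sum_c q_\pi(c)\,\mathbf 1\{F\cap P_\pi(c)=\varnothing\}$$
be the part of $q_\pi$ that is ranked above all of $F$. The next lemma bounds the damage to a task by a multiple of $d_\pi$.

**Lemma 4.3.** For every $\pi$ and $x$,
$$\Pr_F[F\cap P_\pi(x)=\varnothing]\le\big(1-y(P_\pi(x))\big)_++\beta_1d_\pi,\qquad \mathbb E_F\,w_\pi(F)\le\beta_2d_\pi,$$
with $(\beta_1,\beta_2)=(9/4,\,3)$. If $y$ is $\xi$-spread, these bounds also hold with $(\beta_1,\beta_2)=(2+\xi,\ 2/(1-\xi))$.

### 4.3 From fixed rival weights to a lottery

Given a distribution $\lambda$ over rivals, we fill the free seats by sampling according to $\lambda$. This divides the damage by $r$, which cancels the factor $r$ in Lemma 4.2.

**Lemma 4.4.** Given $y$ and a rational $\lambda\in\Delta(C)$, one can compute in polynomial time a committee $S\in\mathcal S_k$ with
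$$\sum_x\lambda_x\ell_x(S)\le\min\Big\{(1+\beta_1)\alpha,\ \frac1{k+1}\Big\}.$$

The second term is the stable-lottery argument of Cheng et al. Multiplicative weights over rivals, used in the same way by them and by Neoh et al., now gives a lottery.

**Theorem 4.5.** Let $\eta\in(0,1]$. There are deterministic algorithms that return a lottery $p$ with

1. $L(p)\le\min\{\tfrac{13}{4}L^*,\tfrac1{k+1}\}+\eta L^*$, in time $\mathrm{poly}(m,n,1/\eta)$;
2. $L(p)\le(3+\eta)L^*$, in time $(k/\eta)^{O(k)}\mathrm{poly}(m,n)$.

For $k\ge2$ and $\eta\le0.03$, the first bound is below $1/e$, so it exceeds the guarantee $(1-1/e)\theta_k^*$ on every profile. For $k=1$, enumeration is exact.

No analogue is possible under binary feedback unless $\mathrm P=\mathrm{NP}$. There, deciding whether the optimal miss rate is zero is Set Cover.

## 5 Single Committees

### 5.1 Baseline: a worst-case guarantee for weighted tasks

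A single committee must face all rivals at once. To fill the free seats, we use the following routine. It combines the recursion of Jiang et al. (2020) with a minimax argument for a convex function of rank, as in Charikar et al. (2025).

**Lemma 5.1.** Given rational weights $u_\pi\ge0$ with mean $W$ and an integer $0\le j\le m$, one can compute in polynomial time a set $T$ of at most $j$ experts such that
$$\mathbb E_\pi\big[u_\pi\mathbf 1\{T\cap P_\pi(x)=\varnothing\}\big]\le\frac{8W}{j+1}\qquad\text{for all }x\in C.$$

### 5.2 Approximating the loss

We apply Lemma 5.1 with the weights $w_\pi(F)$.

**Theorem 5.2.** For every $k'\in\{k,\dots,m\}$, a deterministic polynomial-time algorithm returns $S\in\mathcal S_{k'}$ with $L(S)\le(1+24k/k')L^*$. In particular, with exactly $k$ seats,
$$1-\theta(S)\le25\,(1-\theta_k^*).$$
For $\eta\in(0,1]$, the factor $25$ improves to $17+\eta$ in time $(k/\eta)^{O(k)}\mathrm{poly}(m,n)$.

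Thus $O(k/\eta)$ seats suffice for loss $(1+\eta)L^*$, with no dependence on $m$.

### 5.3 Returning to $\theta$

Theorem 5.2 already gives a $(1-\gamma)$-approximation of $\theta$ in polynomial time when $L^*\le\gamma/25$. On the other profiles the target is less demanding, so it suffices to enumerate smaller committees.

**Theorem 5.3.** For every $\gamma\in(0,1)$, one can compute $S\in\mathcal S_k$ with $\theta(S)\ge(1-\gamma)\theta_k^*$ in time $m^{4.72/\gamma}\mathrm{poly}(m,n)$.

## 6 Lower Bounds

An *$(h,t)$-system* consists of $h$ constraints on Boolean variables, each given by a truth table on at most $t$ variables. We first convert such a system into a partition problem with a small gap. Below, $g$ denotes a computable function, and the constants in $2^{O(t)}$ are absolute.

**Lemma 6.1.** Fix an integer $\Lambda\ge1$ and let $\kappa=48\Lambda h$. From an $(h,t)$-system one can construct, in time $g(h,\Lambda)2^{O(t)}$, an integer $s$, a universe $\Omega$ of size $\kappa s$, and a family $B$ of $s$-element subsets of $\Omega$ with the following properties.

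1. If the system is satisfiable, some $\kappa$ sets of $B$ partition $\Omega$.
2. Otherwise, any collection of at most $\kappa$ sets leaves at least $\Lambda s$ elements uncovered.

A suitable profile turns this small gap into a factor of nearly $3$ in the loss.

**Lemma 6.2.** Fix an integer $\Lambda\ge8$ and let $k=48\Lambda h+1$. From an $(h,t)$-system one can construct, in time $g(h,\Lambda)2^{O(t)}$, a profile and a number $\alpha\ge1/((\Lambda+2)k)$ with the following properties.

1. If the system is satisfiable, then $L^*\le\alpha$.
2. Otherwise, every lottery over $\mathcal S_k$ has loss at least $(3-7/\Lambda)\alpha$.

The next two theorems match Theorem 4.5(2) and, up to the constant in the exponent, Theorem 5.3.

**Theorem 6.3.** Fix $\eta\in(0,1]$, and consider algorithms that always return a committee or lottery of loss at most $(3-\eta)L^*$.

1. Under ETH, there is $c_\eta>0$ such that none runs in time $f(k)(mn)^{c_\eta k}$, for any function $f$.
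2. Unless $\mathrm{FPT}=\mathrm W[1]$, none runs in time $f(k)\mathrm{poly}(m,n)$ with $f$ computable.

**Theorem 6.4.** Under ETH, there are $c,\gamma_0>0$ such that, for every fixed $\gamma\in(0,\gamma_0)$, no $O((mn)^{c/\gamma})$-time algorithm gives a $(1-\gamma)$-approximation of $\theta_k^*$. Unless $\mathrm{FPT}=\mathrm W[1]$, there is no EPTAS. Both statements hold even if the algorithm may return a lottery.

## 7 Pairwise Feedback on Sampled Tasks

Now let rankings come from an unknown distribution, and define $\ell_x$, $L$ and $L^*$ with respect to it. A query compares two experts on a sampled task.

**Theorem 7.1.** Let $\eta,\varepsilon,\delta\in(0,1)$. With
$$O\Big(m\log m\cdot\frac{k\log m+\log(1/\delta)}{\eta\varepsilon}\Big)$$
comparisons, one can achieve loss at most $(\rho+\eta)L^*+\varepsilon$ with probability at least $1-\delta$. In time polynomial in the number of comparisons, this holds with $\rho=13/4$ for a lottery and $\rho=25$ for a size-$k$ committee. With an additional factor $(k/\eta)^{O(k)}$ in the running time, it holds with $\rho=3$ and $\rho=17$, respectively.

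The dependence on $1/\varepsilon$ is linear. This is consistent with the $\Omega(m/\varepsilon^2)$ bound of Neoh et al., which concerns purely additive error.

## 8 Conclusion

Under ranked feedback, the rate at which an ensemble is beaten can be brought within a constant factor of the optimum in polynomial time. For lotteries, $3$ is the exact threshold for fixed-parameter algorithms unless $\mathrm{FPT}=\mathrm W[1]$. For $\theta$ itself, the optimal PTAS exponent has order $1/\gamma$ under ETH.

Some constants remain undetermined. The best polynomial-time factor lies between $3$ and $13/4$ for lotteries, and between $3$ and $25$ for single committees. Any improvement of the constant $8$ in Lemma 5.1 lowers the last figure. We also do not know the optimal constant in the PTAS exponent.

# Appendix

## A Supplementary Details for Section 4

We repeatedly use one inequality. For a ranking $\pi$, a distribution $\lambda\in\Delta(C)$, and a nonincreasing function $\varphi$ on $[0,1]$,
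$$\sum_x\lambda_x\,\varphi\big(\lambda(P_\pi(x))\big)\le\int_0^1\varphi(z)\,dz.\tag{1}$$
Indeed, when the experts are listed in the order $\pi$, the left side is a right-endpoint Riemann sum.

**Proof of Lemma 4.1.** For the first statement, take the least $\alpha\in\{1/n,\dots,1\}$ for which $\mathrm{LP}_\alpha$ is feasible.

For the second, let $J=\lceil2/\xi\rceil$. For fixed $\alpha$, define a recursive procedure whose argument is a set $K$ of forced experts, initially empty. It sets $X=\varnothing$ and repeats the following steps $J$ times.

1. Solve $\mathrm{LP}_\alpha$ with the additional constraints $y=1$ on $K$ and $y=0$ on $X$.
2. If this is infeasible, call the procedure on $K\cup\{c\}$ for each $c\in X$. Return any point that these calls find, or report failure if they find none.
3. Otherwise, record the solution $y$ and add to $X$ every $c\notin K$ with $y_c>1/J$.

If all $J$ programs are feasible, the procedure returns the average of the recorded solutions.

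This average is feasible by convexity and equals $1$ on $K$. Any other coordinate exceeds $1/J$ in at most one recorded solution, so its average is at most $2/J\le\xi$. Hence every returned point is $\xi$-spread.

Each repetition adds at most $kJ$ experts to $X$, so a call has at most $kJ^2$ children. A call with $|K|=k$ has none. The search therefore takes time $(k/\xi)^{O(k)}\mathrm{poly}(m,n)$.

Suppose that $\alpha=L^*$, and let $S^*$ be an optimal committee. If $K\subseteq S^*$ and a program in this call is infeasible, then $X$ meets $S^*\setminus K$, since otherwise $\mathbf 1_{S^*}$ would be feasible. So some child is again a subset of $S^*$. As the depth is bounded, some call returns a point. Trying $\alpha=1/n,2/n,\dots$ in order therefore succeeds at some $\alpha\le L^*$. ∎

**Proof of Lemma 4.2.** By the definition of $q_\pi$,
$$\big(1-y(P_\pi(x))\big)_+=\sum_{c\notin P_\pi(x)}q_\pi(c).\tag{2}$$
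Whenever this quantity is positive, $q_\pi(x)=y_x$. Hence
$$\sum_xy_x\big(1-y(P_\pi(x))\big)_+=\sum_xq_\pi(x)\sum_{c\notin P_\pi(x)}q_\pi(c)=d_\pi.$$
Multiplying the constraint for $x$ by $y_x$ and summing over $x$ gives $\mathbb E_\pi d_\pi\le\alpha\sum_xy_x(1-y_x)=\alpha r$. ∎

**Proof of Lemma 4.3.** Fix $\pi$, and write $q_c=q_\pi(c)$, $d=d_\pi$ and $P=P_\pi(x)$. For $A\subseteq C$, let $G(A)=\prod_{c\in A}(1-q_c^2)$.

Since $q_c\le y_c$, we have $\Pr[F\cap P=\varnothing]\le G(P)$. By (2),
$$G(P)-G(C)=G(P)\big(1-G(C\setminus P)\big)\le\sum_{c\notin P}q_c^2\le(1-y(P))_+.$$
The second Bonferroni inequality gives
$$G(C)\le1-\sum_cq_c^2+\sum_{\{c,c'\}}q_c^2q_{c'}^2\le\Big(2+\max_{c\ne c'}q_cq_{c'}\Big)d.$$
The maximum is at most $1/4$ because $q_c+q_{c'}\le1$. Also, at most one expert with $y_c=1$ has $q_c>0$, so the maximum is at most $\xi$ when $y$ is $\xi$-spread. This proves both values of $\beta_1$.

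An expert contributes to $w_\pi(F)$ only if it lies outside $F$. Therefore
$$\mathbb E_F\,w_\pi(F)\le\sum_cq_c(1-q_c^2)=1-\sum_cq_c^3.$$
The right side is the probability that three independent draws from $q$ are not all equal. On that event at least two of the three pairs differ, and each pair differs with probability $2d$. The probability is thus at most $3d$.

If $y$ is $\xi$-spread, then $F$ always contains the experts with $y_c=1$, and all other experts have $q_c\le\xi$. Hence
$$w_\pi(F)\le\sum_{c:\,y_c\le\xi}q_c\le\frac{\sum_cq_c(1-q_c)}{1-\xi}=\frac{2d}{1-\xi}.\qquad∎$$

**Proof of Lemma 4.4.** We construct one committee for each bound and return the better one.

*Step 1: a random set of expected size at most $k$.* If $r=0$, then $y$ is the indicator of a committee of loss at most $\alpha$, which meets the first bound. Suppose $r>0$. Independently of $F$, let $H$ contain each $c$ independently with probability $\min\{1,r\lambda_c\}$. Then $\Pr[H\cap A=\varnothing]\le e^{-r\lambda(A)}$ for every $A\subseteq C$. By Lemma 4.3,
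$$\Pr[(F\cup H)\cap P_\pi(x)=\varnothing]\le\big(1-y(P_\pi(x))\big)_++\beta_1d_\pi\,e^{-r\lambda(P_\pi(x))}.$$
Average over $\pi$ and $x\sim\lambda$. The relaxation bounds the first term by $\alpha$. Inequality (1) and Lemma 4.2 bound the second by $\beta_1\mathbb E_\pi d_\pi/r\le\beta_1\alpha$.

The set $F\cup H$ contains experts independently, with marginals $z_c\le y_c^2+r\lambda_c$. Thus $z(C)\le k$, and
$$\Psi(z):=\mathbb E_\pi\sum_x\lambda_x\prod_{c\in P_\pi(x)}(1-z_c)\le(1+\beta_1)\alpha.$$

*Step 2: pipage rounding* (Ageev and Sviridenko, 2004). Raise coordinates of $z$ within $[0,1]$ until $z(C)=k$. This does not increase $\Psi$.

If $z$ is not integral, it has two fractional coordinates $c$ and $c'$. Each product in $\Psi$ is concave along the direction $e_c-e_{c'}$. We can therefore move to an endpoint of the feasible segment in this direction without increasing $\Psi$, and one more coordinate becomes integral. After at most $m$ moves, $z$ is the indicator of a committee $S\in\mathcal S_k$ with $\sum_x\lambda_x\ell_x(S)=\Psi(z)\le(1+\beta_1)\alpha$.

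*Step 3: the second bound.* By (1) with $\varphi(z)=(1-z)^k$, the set of $k$ independent draws from $\lambda$ has expected $\lambda$-weighted loss at most $1/(k+1)$. If the draws so far miss $P_\pi(x)$ and $i$ draws remain, the conditional probability of missing it is $(1-\lambda(P_\pi(x)))^i$. So the draws can be fixed in polynomial time by the method of conditional expectations. ∎

**Proof of Theorem 4.5.** We use the standard guarantee for multiplicative weights with rational updates (Arora et al., 2012). For $\zeta\in(0,1)$ and $R=O(\zeta^{-2}\log m)$, the method chooses distributions $\lambda^1,\dots,\lambda^R$ online so that, for any gain vectors $a^i\in[0,1]^C$,
$$\max_x\frac1R\sum_ia^i_x\le\frac1R\sum_i\langle\lambda^i,a^i\rangle+\zeta.$$

Take $\alpha$ and $y$ from Lemma 4.1, and set $\zeta=\eta\alpha/2\ge\eta/(2n)$. In round $i$, let $S_i$ be the committee of Lemma 4.4 for $\lambda^i$, and let $a^i_x=\ell_x(S_i)$. The uniform lottery $p$ over $S_1,\dots,S_R$ satisfies
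$$L(p)\le\min\Big\{(1+\beta_1)\alpha,\ \frac1{k+1}\Big\}+\frac{\eta\alpha}2.$$
Since $\alpha\le L^*$, part 1 follows with $\beta_1=9/4$. For part 2, use an $(\eta/2)$-spread point, for which $\beta_1=2+\eta/2$. ∎

## B Supplementary Details for Section 5

**Proof of Lemma 5.1.** We use induction on $j$. If $j=0$ or $W=0$, take $T=\varnothing$. Otherwise scale the weights so that $W=1$, and put $a=\lceil j/2\rceil$ and $s=(a+1)/4$.

*Step 1: a distribution over experts.* There is $\mu\in\Delta(C)$ such that
$$\mathbb E_\pi\Big[u_\pi\big(1-s\,\mu(P_\pi(x))\big)_+\Big]\le\frac1{2s}\le\frac4{j+2}\qquad\text{for all }x.\tag{3}$$
To see this, note that the left side is convex and continuous in $\mu$. For any $\lambda\in\Delta(C)$, the choice $\mu=\lambda$ makes its average over $x\sim\lambda$ at most $1/(2s)$, by (1). The minimax theorem gives one $\mu$ that works for all $x$, and linear programming finds it.

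*Step 2: the first $a$ seats.* For a set $T_1$, let
$$\tau_\pi=\sum_c\mu_c\mathbf 1\{T_1\cap P_\pi(c)=\varnothing\}.$$
If $T_1$ consists of $a$ independent draws from $\mu$, then (1) bounds the expectation of each $\tau_\pi$ by $1/(a+1)$. By conditional expectations, we compute a set $T_1$ of at most $a$ experts with $\mathbb E_\pi[u_\pi s\tau_\pi]\le1/4$.

Let $u'_\pi$ be $u_\pi s\tau_\pi$ rounded up to a multiple of $1/(4(j+2))$. The new weights have mean $W'\le\frac14+\frac1{4(j+2)}$. If $T_1\cap P_\pi(x)=\varnothing$, then $\mu(P_\pi(x))\le\tau_\pi$, and so
$$u_\pi\le u_\pi\big(1-s\,\mu(P_\pi(x))\big)_++u'_\pi.\tag{4}$$

*Step 3: recursion.* Obtain $T_2$ from the weights $u'$ and the budget $\lfloor j/2\rfloor$, and set $T=T_1\cup T_2$. By (3), (4) and induction, the weighted loss of $T$ against any $x$ is at most
$$\frac4{j+2}+\frac{8W'}{\lfloor j/2\rfloor+1}\le\frac4{j+2}+\frac4{j+1}+\frac4{(j+1)(j+2)}=\frac8{j+1}.$$
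The rounding keeps the bit length of the weights polynomial at every level, so the algorithm runs in polynomial time. ∎

**Proof of Theorem 5.2.** Take $\alpha$ and $y$ from Lemma 4.1, and write $W(F)=\mathbb E_\pi w_\pi(F)$. Lemmas 4.2 and 4.3 give
$$\mathbb E_F\Big[|F|+\frac{W(F)}{\beta_2\alpha}\Big]\le\sum_cy_c^2+r=k.$$
This expectation is an explicit multilinear function of the inclusion probabilities. By conditional expectations, we compute a set $F$ for which the expression in brackets is at most $k$. Thus $|F|\le k$ and $W(F)\le\beta_2\alpha(k-|F|)$.

Apply Lemma 5.1 with $u_\pi=w_\pi(F)$ and $j=k'-|F|$. Let $S$ be $F\cup T$, padded to size $k'$.

If $F\cap P_\pi(x)=\varnothing$, then $w_\pi(F)\ge\sum_{c\in P_\pi(x)}q_\pi(c)$. Together with (2), this gives
$$\mathbf 1\{S\cap P_\pi(x)=\varnothing\}\le\big(1-y(P_\pi(x))\big)_++w_\pi(F)\,\mathbf 1\{T\cap P_\pi(x)=\varnothing\}.$$
Averaging over $\pi$,
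$$\ell_x(S)\le\alpha+8\beta_2\alpha\,\frac{k-|F|}{k'-|F|+1}\le\Big(1+\frac{8\beta_2k}{k'}\Big)L^*.$$
The first statement follows with $\beta_2=3$. For the last, use an $(\eta/17)$-spread point, for which $8\beta_2=16/(1-\eta/17)\le16+\eta$. ∎

**Proof of Theorem 5.3.** We use the following known result: for every integer $t\ge1$, every profile has a set of at most $t$ experts with loss at most $4.911/t$ (Charikar et al., 2026, Theorem 4; Colinot and Newman, 2026, Theorem 5).

Let $t=\lceil4.911(24+\gamma)/(25\gamma)\rceil$, so that $t\le4.72/\gamma+2$. If $k\le t$, enumerate $\mathcal S_k$. Otherwise, find the best size-$t$ committee by enumeration and pad it to size $k$. Return the better of this committee and the polynomial-time committee of Theorem 5.2.

The goal is loss at most $\gamma+(1-\gamma)L^*$. If $L^*\le\gamma/(24+\gamma)$, then $25L^*$ is at most this amount. Otherwise,
$$\gamma+(1-\gamma)L^*\ge\frac{25\gamma}{24+\gamma}\ge\frac{4.911}t,$$
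and the enumerated committee suffices. ∎

## C Supplementary Details for Section 6

**Proof of Lemma 6.1.**

*Step 1: a matrix problem.* The *type* of a variable is the set of constraints that contain it. Divide the variables of each type as evenly as possible among $h$ groups. Let $Z_{ij}$ be the set of variables of constraint $i$ that lie in group $j$. There are at most $2^h$ types, so
$$|Z_{ij}|\le b:=\lceil t/h\rceil+2^h.$$

Identify the field $\mathbb K$ of order $2^b$ with $\mathbb F_2^b$. Encode an assignment to $Z_{ij}$ as an element of $\mathbb K$ by listing its values in a fixed order and padding with zeros. Define two kinds of lists in $\mathbb K^h$:

- $R_i$ contains the encodings on $(Z_{i1},\dots,Z_{ih})$ of the assignments that satisfy constraint $i$.
- $R'_j$ contains the encodings on $(Z_{1j},\dots,Z_{hj})$ of all assignments to $\bigcup_iZ_{ij}$.

Each variable lies in exactly one group. Hence the system is satisfiable if and only if some $h\times h$ matrix has row $i$ in $R_i$ and column $j$ in $R'_j$ for all $i,j$. Since $|\mathbb K|^h\le2^{t+h+h2^h}$, these lists and all objects below can be enumerated within the stated time.

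*Step 2: creating a gap.* Since $|\mathbb K|\ge2h$, there is a Reed–Solomon code over $\mathbb K$ of length $2h$ and dimension $h$. Any $h$ coordinates of a codeword determine the remaining coordinates by a fixed linear map.

Consider a $2h\times2h$ grid. A *label* for row $i$ is a codeword; if $i\le h$, its first $h$ symbols must form a member of $R_i$. Labels for columns are defined in the same way from the lists $R'_j$. If the system is satisfiable, bivariate interpolation extends the matrix of Step 1 to row and column labels that agree in every cell.

Conversely, suppose that one label is chosen for each row and each column, and that they disagree in at most $h$ cells. Let $X$ be the matrix formed by the row labels. At least $h$ columns of $X$ equal their column labels and so are codewords. The rows of $X$ are codewords, so every other column is a linear combination of these $h$ columns and is also a codeword.

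Each column of $X$ agrees with its label in at least $h$ positions, and therefore equals it. The top-left $h\times h$ block of $X$ then solves the problem of Step 1. Thus, if the system is unsatisfiable, every choice of labels disagrees in more than $h$ cells.

*Step 3: the sets.* Take the universe $[2h]^2\times\mathbb F_2^b\times\mathbb F_2$. A label $u$ for row $i$ and a label $u'$ for column $j$ give, respectively, the sets
$$\{(i,j',a,\langle a,u_{j'}\rangle):j'\in[2h],\ a\in\mathbb F_2^b\},$$
$$\{(i',j,a,1+\langle a,u'_{i'}\rangle):i'\in[2h],\ a\in\mathbb F_2^b\}.$$
Each set has size $s=2h\cdot2^b$, and the universe has size $4hs$. Labels that agree everywhere give a partition into $4h$ sets.

Suppose that the system is unsatisfiable, and take at most $4h$ sets. We claim that at least $s/6$ elements are uncovered.

- If every row and column has a chosen set, then each has exactly one. In a cell where the labels disagree, the two sets cover the same bit for half of the vectors $a$. This leaves $2^{b-1}$ elements of the cell uncovered. In total, more than $h2^{b-1}=s/4$ elements are uncovered.
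- Otherwise, by symmetry, some row $i$ has no chosen set. At most $4h/3$ columns have three or more sets, so at least $2h/3$ columns have at most two. For such a column $j$, at most one bit of cell $(i,j)$ is covered for at least half of the vectors $a$. In total, at least $(2h/3)2^{b-1}=s/6$ elements are uncovered.

*Step 4: amplification.* Take $12\Lambda$ disjoint copies of this instance, with budget $\kappa=12\Lambda\cdot4h$. Property 1 is preserved.

For property 2, consider at most $\kappa$ sets. If at least $6\Lambda$ copies receive at most $4h$ sets each, then Step 3 leaves at least $\Lambda s$ elements uncovered. Otherwise, more than $6\Lambda$ copies receive at least $4h+1$ sets each. In each of these copies, the total size of the chosen sets exceeds the size of their union by at least $s$. So at most $\kappa s-6\Lambda s$ elements are covered. ∎

**Proof of Lemma 6.2.** Take $\Omega$, $B$, $s$ and $\kappa=k-1$ from Lemma 6.1. The experts are the sets in $B$, a set $D$ of $N=\Lambda k$ dummies, and one further expert $o$. For $e\in\Omega$, let $B_e$ be the family of sets containing $e$. The profile has two types of rankings, in which unlisted experts come last in an arbitrary order.

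- **Type I.** For each $e\in\Omega$ and each ordering $\sigma$ of $D$, there are two rankings $B_e\succ\sigma\succ\cdots$. The orders within $B_e$ in these two rankings are opposite.
- **Type II.** For each $d\in D$, there are $sN!$ copies of $d\succ o\succ\cdots$.

Then $n=(2\kappa+N)sN!$. Put $\alpha=sN!/n=1/(2\kappa+N)$, which is at least $1/((\Lambda+2)k)$.

*Completeness.* Let $S$ consist of $o$ and the $\kappa$ sets of a partition. A dummy beats $S$ only in its own $sN!$ rankings of type II. A set $c\notin S$ can beat $S$ only in the type I rankings of elements $e\in c$. It does so in exactly half of these, because $S$ has exactly one member in $B_e$. This again gives $sN!$ rankings. Thus $L(S)=\alpha$.

*Soundness.* Suppose that the system is unsatisfiable, and let $S\in\mathcal S_k$ contain $j$ dummies. Then $S$ contains at most $\kappa+1-j$ sets. By counting, these leave at least $(j-1)s$ elements uncovered. By Lemma 6.1, they also leave at least $(\Lambda-1)s$ uncovered, since one additional set covers at most $s$ elements.

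Let $d\in D\setminus S$. It beats $S$ in its own type II rankings. For each uncovered element, it also beats $S$ in the $2N!/(j+1)$ type I rankings where it precedes the $j$ selected dummies. Therefore
$$\ell_d(S)\ge\alpha\Big(1+\frac{2\max\{\Lambda-1,\,j-1\}}{j+1}\Big)\ge\alpha\Big(1+\frac{2(\Lambda-1)}{\Lambda+1}\Big)\ge\alpha\Big(3-\frac4\Lambda\Big).$$
At least a $1-1/\Lambda$ fraction of the dummies lie outside $S$. Hence
$$\frac1N\sum_{d\in D}\ell_d(S)\ge\Big(3-\frac7\Lambda\Big)\alpha.$$
This holds for every $S\in\mathcal S_k$, so it also holds in expectation under any lottery. Some dummy attains at least the average. ∎

**Proof of Theorem 6.3.** Fix an integer $\Lambda>7/\eta$. Run the assumed algorithm on the profile of Lemma 6.2 and compute the loss of its output. This loss is at most $(3-\eta)\alpha$ exactly when the system is satisfiable.

For part 1, divide the $M$ clauses of a 3-SAT formula into $h$ nearly equal groups. This gives an $(h,3\lceil M/h\rceil)$-system. For fixed $h$, the construction time and the size of the profile are $O(2^{AM/h})$, where $A$ is an absolute constant. Also $k\le49\Lambda h$, and $f(k)$ is a constant. An algorithm with running time $f(k)(mn)^{c_\eta k}$ would therefore decide the formula in time
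$$O\big(2^{O(1/h+c_\eta\Lambda)M}\big).$$
For small enough $c_\eta$ and large enough $h$, this contradicts ETH.

For part 2, consider the problem of finding a $K$-clique in a graph on $V$ vertices. Name each of the $K$ vertices by $\lceil\log_2V\rceil$ bits, and use one adjacency constraint for each pair. This is a $\big(\binom K2,\,2\lceil\log_2V\rceil\big)$-system. The construction takes time polynomial in $V$ times a computable function of $K$, and $k$ depends only on $K$ and $\eta$. So it is a parameterized reduction from Clique. ∎

**Proof of Theorem 6.4.** Take $\Lambda=8$ in Lemma 6.2, so that $k=384h+1$ and $\alpha\ge1/(10k)$. Let $\gamma\le1/(10k)$.

If the system is satisfiable, a $(1-\gamma)$-approximation has loss at most $L^*+\gamma\le2\alpha$. If it is not, every lottery has loss at least $17\alpha/8$. So such an approximation decides the system.

Given a small fixed $\gamma$, choose the largest $h$ with $10(384h+1)\gamma\le1$. Then $h=\Theta(1/\gamma)$. With the 3-SAT encoding above, an $O((mn)^{c/\gamma})$-time approximation decides the formula in time $O(2^{O(\gamma+c)M})$. This contradicts ETH when $c$ and $\gamma_0$ are small enough.

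With the Clique encoding and $\gamma=1/(10k)$, an EPTAS gives a fixed-parameter algorithm for Clique. ∎

## D Supplementary Details for Section 7

**Proof of Theorem 7.1.** Let $\nu=\eta/200$, $\varepsilon'=\varepsilon/28$ and $\Gamma=\ln(2m^{k+1}/\delta)$. Draw $n=\lceil2\Gamma/(\nu\varepsilon')\rceil$ tasks, and sort the experts on each task with $O(m\log m)$ comparisons. Let $\widehat\ell_x$ denote the losses on this sample.

There are at most $m^{k+1}$ pairs $(S,x)$ with $S\in\mathcal S_k$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all of them satisfy
$$|\widehat\ell_x(S)-\ell_x(S)|\le\sqrt{\frac{2\ell_x(S)\Gamma}n}+\frac\Gamma n\le\nu\,\ell_x(S)+\frac{2\Gamma}{\nu n}\le\nu\,\ell_x(S)+\varepsilon'.$$
On this event, the optimal loss on the sample is at most $(1+\nu)L^*+\varepsilon'$.

Run the relevant algorithm of Theorem 4.5 or Theorem 5.2 on the sample, with approximation factor at most $\rho'=\rho+\eta/2\le26$. Let $p$ be its output, where a single committee is viewed as a point mass. Averaging the displayed bound over $S\sim p$ and maximizing over $x$ gives
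$$(1-\nu)L(p)\le\rho'\big((1+\nu)L^*+\varepsilon'\big)+\varepsilon'.$$
Finally, $\rho'(1+\nu)/(1-\nu)\le\rho+\eta$ and $27\varepsilon'/(1-\nu)\le\varepsilon$. Hence $L(p)\le(\rho+\eta)L^*+\varepsilon$. ∎
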